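# Necessary and sufficient conditions for lower stability of nonmonotone vector equilibrium problems with cone-convex objectives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines which weak solutions of Minty and Stampacchia vector equilibrium problems survive small perturbations of the data. The feasible sets are compact convex subsets of a locally convex space and vary continuously. The reference objective is cone-continuous, vanishes on the diagonal and is cone-convex in its second variable. No monotonicity is assumed. For each problem we give a condition, involving only the feasible sets and the reference objective, that is necessary and sufficient for stability under all cone-continuous perturbations that vanish on the diagonal and are cone-quasiconvex in the second variable.

The conditions become explicit at interior points in $\mathbb R^n$. For the componentwise order, a stable interior Minty solution requires at least $n+1$ criteria. An isolated interior Stampacchia solution is stable exactly when a homotopy class is nontrivial. This yields a stable solution that no continuous weighting of the criteria detects.

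For objectives that vanish on the diagonal and are cone-quasiconvex in the second variable, we also deduce continuity of the Stampacchia solution map from strict cone-quasiconcavity in the first variable at the reference parameter alone. The solution set need not be a singleton.

**Key words:** Vector equilibrium problem, Lower stability, Essential solution, Cone-quasiconvexity, Homotopy class

## 1. INTRODUCTION

Vector equilibrium problems, which grew out of Giannessi's vector variational inequalities [1], provide a common model for multicriteria optimization, games and network equilibria; see [2]. Upper stability of their solution sets follows from continuity and compactness. Lower stability, which asks that a given solution be approached by solutions of the perturbed problems, is harder.

Gong [3] and Chen, Li and Teo [4] obtained lower stability from strict monotonicity by linear scalarization. Han and Gong [5] removed monotonicity by scalarization and density arguments; see also [6]. Wong [7] used degree conditions for vector variational inequalities. Another approach relies on solutions that satisfy the defining inequalities strictly, as in Anh and Khanh [8], or on concavity assumptions, as in Kimura and Yao [9]. Along this line, Dai and Linh [10, Theorems 4.1, 4.2, 4.7 and 4.8] recently treated both the Minty and the Stampacchia problem without monotonicity. However, under the usual normalization $f(x,x,\lambda)=0$, their strict concavity assumption allows at most one solution (Remark 5.4).

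All these conditions are only sufficient. Necessary and sufficient conditions have been given through gap functions [11, 12], but they refer to the solution sets of the perturbed problems. In the theory of essential solutions, generic stability is known for Ky Fan inequalities [13], and essential solutions of vector optimization problems are studied in [14].

This paper replaces the sufficient conditions by exact ones, for compact convex constraints and objectives that vanish on the diagonal and are cone-convex in the second variable. Theorems 3.3 and 3.4 apply to every solution, whether isolated or not and whether interior or not. They hold in any locally convex space and for any closed convex pointed solid cone. The main step is a lemma that turns an approximate inequality along a ray into a strict one by a small cone-convex perturbation. One consequence, Theorem 4.3, is a vector counterpart of the classical link between essential fixed points and the index [15]. The use of homotopy obstructions for robust zeros of maps between spaces of different dimensions is known; see Franek and Krčál [16].

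Section 2 collects notation and elementary facts. Section 3 proves the two characterizations, and Section 4 evaluates them at interior points. Section 5 derives continuity theorems and compares them with those of [10].

## 2. PRELIMINARIES

Let $\mathscr X$ and $Y\ne\{0\}$ be real Hausdorff topological vector spaces, let $X\subset\mathscr X$, and let $C\subset Y$ be a closed convex pointed cone with nonempty interior. We write $z\le z'$ if $z'-z\in C$, and $z<z'$ if $z'-z\in\operatorname{int}C$. Fix $e\in\operatorname{int}C$ and define the norm
$$\|z\|=\min\{t\ge0\mid -te\le z\le te\}.$$
One has $z>0$ if and only if $z\ge te$ for some $t>0$. For this norm, $C$ is closed and $\operatorname{int}C$ is open.

A map $h$ with values in $Y$ is *$C$-continuous* if, for each point $u$ and each neighborhood $V$ of $0$,
$$h(u')-h(u)\in(V+C)\cap(V-C)\quad\text{for all $u'$ near $u$}.$$
Since the order interval $[-e,e]$ is a neighborhood of $0$, this is the same as continuity for $\|\cdot\|$.

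**Definition 2.1** (see [2, 17]). A map $h$ from a convex set into $Y$ is

(a) *$C$-convex* if $h((1-t)u+tv)\le(1-t)h(u)+th(v)$ for all $u,v$ and $t\in[0,1]$;

(b) *$C$-quasiconvex* if $\{u\mid h(u)\le z\}$ is convex for every $z\in Y$;

(c) *strictly $C$-quasiconvex* if $u\ne v$, $h(u)\le z$ and $h(v)\le z$ imply $h<z$ on the open segment $(u,v)$.

It is *(strictly) $C$-quasiconcave* if $-h$ is (strictly) $C$-quasiconvex.

If $h$ is $C$-quasiconvex, then $\{h<0\}=\bigcup_{t>0}\{h\le-te\}$ is convex.

Let $\Lambda$ be a topological space and $\lambda_0\in\Lambda$. **Throughout the paper**, $K:\Lambda\rightrightarrows X$ has nonempty compact convex values and is upper and lower continuous at $\lambda_0$, and the reference objective $f_0:X\times X\to Y$ is $C$-continuous. We often use the following standard fact: if $\lambda_i\to\lambda_0$ and $x_i\in K(\lambda_i)$, then a subnet of $(x_i)$ converges to a point of $K(\lambda_0)$.

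A *perturbation* is a pair $(\lambda,g)$ in which $g:K(\lambda)\times K(\lambda)\to Y$ is $C$-continuous. The Minty problem (PMEP) and the Stampacchia problem (PSEP) have the weak solution sets
$$\Omega(\lambda,g)=\{x\in K(\lambda)\mid g(y,x)\notin\operatorname{int}C\ \ \forall y\in K(\lambda)\},$$
$$\Psi(\lambda,g)=\{x\in K(\lambda)\mid g(x,y)\notin-\operatorname{int}C\ \ \forall y\in K(\lambda)\}.$$
The perturbation is *convex* (respectively, *quasiconvex*) if, for every $u\in K(\lambda)$, we have $g(u,u)=0$ and $g(u,\cdot)$ is $C$-convex (respectively, $C$-quasiconvex).

Let $\|\cdot\|_\lambda$ be the supremum norm on $K(\lambda)\times K(\lambda)$. A property holds *for all small perturbations* of a given class if there are $\eta>0$ and a neighborhood $W$ of $\lambda_0$ such that it holds for all members with $\lambda\in W$ and $\|g-f_0\|_\lambda\le\eta$.

**Definition 2.2.** A point $x_0\in K(\lambda_0)$ is *stable for* (PMEP) if each neighborhood of $x_0$ meets $\Omega(\lambda,g)$ for all small quasiconvex perturbations. Stability for (PSEP) is defined in the same way with $\Psi$.

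This adapts Fort's notion of an essential point [18].

**Lemma 2.3.** (a) For each $\eta>0$ there are $\delta\in(0,1)$ and a neighborhood $W$ of $\lambda_0$ such that
$$\|f_0(u,(1-s)z+sa)-f_0(u,z)\|\le\eta\qquad(\lambda\in W,\ \ u,z,a\in K(\lambda),\ \ 0\le s\le\delta).$$

(b) If $f:X\times X\times\Lambda\to Y$ is $C$-continuous and $f(\cdot,\cdot,\lambda_0)=f_0$, then $\|f(\cdot,\cdot,\lambda)-f_0\|_\lambda\to0$ as $\lambda\to\lambda_0$.

*Proof.* If (a) fails, the inequality is violated along nets $\lambda_i\to\lambda_0$, $s_i\to0$ and $u_i,z_i,a_i\in K(\lambda_i)$. Along a subnet the three points converge in $K(\lambda_0)$. The left side then tends to $0$, a contradiction. The same argument proves (b). ∎

By (b), a stable point is approached by solutions in every $C$-continuous parametric family of quasiconvex perturbations of $f_0$.

**Lemma 2.4.** (a) If $h$ is $C$-quasiconvex, $x\in[y,a]$ and $h(y)<h(x)$, then $h(a)\ge h(x)$.

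(b) If $h$ is strictly $C$-quasiconcave, $u\ne v$, $h(u)\ge0$ and $h(v)\notin-\operatorname{int}C$, then $h(a)\notin-C$ for all $a\in(u,v)$.

*Proof.* (a) Subtracting a constant, we may assume that $h(x)=0$ and $h(y)\le-re$ with $r>0$. Suppose that $h(a)\notin C$. Then $s=\min\{t\mid h(a)+te\ge0\}$ is positive. Put $t=\max\{s-r,0\}<s$ and $z=h(a)+te$. We have $z\ge h(a)$ and $z\ge(t-s)e\ge h(y)$. Quasiconvexity gives $z\ge h(x)=0$, contrary to the minimality of $s$.

(b) The number $s=\min\{t\mid h(v)\le te\}$ is nonnegative. The vector $z=h(v)-se$ satisfies $z\le h(v)$ and $z\le0\le h(u)$, so $z<h(a)$. If $h(a)\le0$, then $z<0$, again contrary to minimality. ∎

We call a map *finite-dimensional* if its range lies in a finite-dimensional subspace. The next lemma is Browder's selection argument [19].

**Lemma 2.5.** Let $(\lambda,g)$ be quasiconvex, and let $A\subset K(\lambda)\setminus\Psi(\lambda,g)$ be compact. Then there is a continuous finite-dimensional map $p:A\to K(\lambda)$ with $g(x,p(x))<0$ on $A$.

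*Proof.* Finitely many open sets $\{x\mid g(x,y_j)<0\}$ cover $A$. Take a subordinate partition of unity $(\beta_j)$ and put $p(x)=\sum_j\beta_j(x)y_j$. The claim follows because $\{y\mid g(x,y)<0\}$ is convex. ∎

## 3. EXACT LOWER STABILITY CONDITIONS FOR MINTY AND STAMPACCHIA PROBLEMS

**Definition 3.1.** Let $M$ be convex, $h:M\to Y$ and $\varepsilon>0$. A pair $(y,x)$ of distinct points of $M$ is an *$\varepsilon$-ascent pair* of $h$ in $M$ if
$$h(y)\le\varepsilon e,\qquad h(a)\ge-\varepsilon e\quad\text{for all } a\in M\cap\{y+t(x-y)\mid t\ge1\}.$$

The following lemma is the key to necessity. Its estimate does not depend on how close $x$ and $y$ are to each other or to the boundary of $M$.

**Lemma 3.2.** Let $\mathscr X$ be locally convex, $M\subset\mathscr X$ compact and convex, $\eta>0$, $\delta\in(0,1)$ and $\varepsilon=\eta\delta/5$. Suppose that

(i) $h_0:M\to Y$ is $C$-convex and $C$-continuous;

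(ii) $\|h_0((1-s)z+sa)-h_0(z)\|\le\eta$ for all $z,a\in M$ and $s\in[0,\delta]$;

(iii) $(y,x)$ is an $\varepsilon$-ascent pair of $h_0$ in $M$.

Then there is a $C$-convex, $C$-continuous map $h:M\to Y$ such that
$$\sup_M\|h-h_0\|\le5\eta\qquad\text{and}\qquad h(y)<0<h(x).$$

*Proof.* Let $a$ be the last point of $M$ on the ray from $y$ through $x$. Write $x=y+s(a-y)$ with $s\in(0,1]$.

Since $2a-y\notin M$, there is a continuous linear functional $\ell$ with $\ell(z-y)<2\ell(a-y)$ for all $z\in M$. Taking $z=y$ gives $\ell(a-y)>0$. The function
$$\psi(z)=\max\{0,\ \ell(z-y)/\ell(a-y)\}$$
is continuous and convex. It satisfies $0\le\psi\le2$ on $M$, $\psi(y)=0$ and $\psi(x)=s$.

*Case 1: $s\ge\delta$.* Put $h=h_0+\eta(\psi-s/2)e$. Then $\|h-h_0\|\le2\eta$, and
$$h(y)\le(\varepsilon-\eta s/2)e<0,\qquad h(x)\ge(\eta s/2-\varepsilon)e>0.$$

*Case 2: $s<\delta$.* Let $\theta(t)=h_0(y+t(a-y))$ for $t\in[0,1]$. By (iii), $\theta(0)\le\varepsilon e$ and $\theta(\delta)\ge-\varepsilon e$. By (ii), $\theta(\delta)\le(\varepsilon+\eta)e$. Hence $\|\theta(\delta)\|\le2\eta$. Put
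$$h(z)=h_0((1-\delta)z+\delta a)-\theta(\delta)+\eta(\psi(z)-s/2)e.$$
This map is $C$-convex and $C$-continuous. Moreover $\|h-h_0\|\le5\eta$ and $h(y)=-(\eta s/2)e<0$. With $r=(1-\delta)s$, the $C$-convexity of $\theta$ gives
$$\theta(\delta+r)-\theta(\delta)\ge\frac r\delta\big(\theta(\delta)-\theta(0)\big)\ge-\frac{2\varepsilon s}{\delta}e=-\frac{2\eta s}5e.$$
Therefore $h(x)=\theta(\delta+r)-\theta(\delta)+(\eta s/2)e\ge(\eta s/10)e>0$. ∎

Let $U\subset\mathscr X$ be closed. An *$\varepsilon$-field* on $K(\lambda)\cap U$ is a continuous finite-dimensional map $p:K(\lambda)\cap U\to K(\lambda)$ such that, for every $x$, the pair $(p(x),x)$ is an $\varepsilon$-ascent pair of $f_0(x,\cdot)$ in $K(\lambda)$. The empty map counts as an $\varepsilon$-field. Our two conditions are as follows.

**(M$_U$)** There are $\varepsilon>0$ and a neighborhood $W$ of $\lambda_0$ with this property: for each $\lambda\in W$ there is $x\in K(\lambda)\cap U$ such that no $y\in K(\lambda)$ makes $(y,x)$ an $\varepsilon$-ascent pair of $f_0(y,\cdot)$ in $K(\lambda)$.

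**(S$_U$)** There are $\varepsilon>0$ and a neighborhood $W$ of $\lambda_0$ such that, for each $\lambda\in W$, there is no $\varepsilon$-field on $K(\lambda)\cap U$.

Both conditions persist when $U$ is enlarged. Neither mentions a perturbed objective or a solution set. For necessity we use the following assumption.

**(H)** The space $\mathscr X$ is locally convex. For all $\lambda\in\Lambda$ and $u\in K(\lambda)$, we have $f_0(u,u)=0$ and $f_0(u,\cdot)$ is $C$-convex on $K(\lambda)$.

**Theorem 3.3.** Consider (PMEP), a point $x_0\in K(\lambda_0)$, and the statements

(a) (M$_U$) holds for every closed neighborhood $U$ of $x_0$;

(b) $x_0$ is stable for (PMEP);

(c) each neighborhood of $x_0$ meets $\Omega(\lambda,g)$ for all small convex perturbations.

Then (a) ⇒ (b) ⇒ (c). Under (H), the three statements are equivalent.

*Proof.* (a) ⇒ (b). Closed neighborhoods form a base at $x_0$. Fix one, $U$, and take $\varepsilon,W$ from (M$_U$). Let $(\lambda,g)$ be quasiconvex with $\lambda\in W$ and $\|g-f_0\|_\lambda\le\varepsilon$, and let $x$ be the point supplied by (M$_U$).

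Suppose that $g(y,x)>0$ for some $y\in K(\lambda)$. Since $g(y,y)=0$, we have $y\ne x$. By Lemma 2.4(a), $g(y,a)\ge0$ for every $a=y+t(x-y)\in K(\lambda)$ with $t\ge1$. Thus $(y,x)$ is an $\varepsilon$-ascent pair of $f_0(y,\cdot)$, a contradiction. Hence $x\in\Omega(\lambda,g)\cap U$.

(b) ⇒ (c) holds because convex perturbations are quasiconvex.

(c) ⇒ (a). Assume (H), and suppose that (M$_U$) fails for a closed neighborhood $U$ of $x_0$. Let $\eta>0$ and a neighborhood $W$ of $\lambda_0$ be arbitrary. We construct a convex perturbation with
$$\lambda\in W,\qquad\|g-f_0\|_\lambda\le12\eta,\qquad\Omega(\lambda,g)\cap U=\varnothing.$$

Shrink $W$ and choose $\delta$ as in Lemma 2.3(a), and put $\varepsilon=\eta\delta/5$. There is $\lambda\in W$ such that, with $M=K(\lambda)$ and $A=M\cap U$, every $x\in A$ belongs to an $\varepsilon$-ascent pair $(y,x)$ of $f_0(y,\cdot)$. If $A$ is empty, take $g=f_0$.

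Otherwise, Lemma 3.2 and compactness give finitely many points $y_j\in M$ and $C$-convex, $C$-continuous maps $h_j$ such that
$$h_j(y_j)<0,\qquad\sup_M\|h_j-f_0(y_j,\cdot)\|\le5\eta,\qquad A\subset\bigcup_j\{h_j>0\}.$$
The sets
$$O_j=\Big\{u\in M\ \Big|\ h_j(u)<0,\ \ \sup_M\|h_j-f_0(u,\cdot)\|<6\eta\Big\}$$
are nonempty and open in $M$. Since $M$ is convex and has at least two points, they are infinite. Choose distinct points $u_j\in O_j$. Choose also continuous functions $\beta_j:M\to[0,1]$ with $\beta_j(u_j)=1$ and pairwise disjoint supports contained in the respective $O_j$. Define
$$g(u,z)=\Big(1-\sum_j\beta_j(u)\Big)f_0(u,z)+\sum_j\beta_j(u)\big(h_j(z)-h_j(u)\big).\tag{1}$$
Then $(\lambda,g)$ is a convex perturbation. For $u\in O_j$ we have $\|h_j(u)\|<6\eta$, because $f_0(u,u)=0$. Hence $\|g-f_0\|_\lambda\le12\eta$.

Each $x\in A$ satisfies $h_j(x)>0$ for some $j$, and then $g(u_j,x)=h_j(x)-h_j(u_j)>0$. So $\Omega(\lambda,g)\cap U=\varnothing$, and (c) fails. ∎

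**Theorem 3.4.** Consider (PSEP), a point $x_0\in K(\lambda_0)$, and the statements

(a) (S$_U$) holds for every closed neighborhood $U$ of $x_0$;

(b) $x_0$ is stable for (PSEP);

(c) each neighborhood of $x_0$ meets $\Psi(\lambda,g)$ for all small convex perturbations.

Then (a) ⇒ (b) ⇒ (c). Under (H), the three statements are equivalent.

*Proof.* (a) ⇒ (b). Take $\varepsilon,W$ from (S$_U$), and let $(\lambda,g)$ be quasiconvex with $\lambda\in W$ and $\|g-f_0\|_\lambda\le\varepsilon$. Suppose that $\Psi(\lambda,g)\cap U=\varnothing$. Lemma 2.5 gives a map $p$ on $K(\lambda)\cap U$ with $g(x,p(x))<0=g(x,x)$. In particular $p(x)\ne x$. By Lemma 2.4(a), $g(x,a)\ge0$ for every $a=p(x)+t(x-p(x))\in K(\lambda)$ with $t\ge1$. Hence $p$ is an $\varepsilon$-field, a contradiction.

(b) ⇒ (c) is immediate.

(c) ⇒ (a). Assume (H), and suppose that (S$_U$) fails. Given $\eta$ and $W$, shrink $W$ and choose $\delta,\varepsilon$ as in the preceding proof. For some $\lambda\in W$ there is an $\varepsilon$-field $p$ on $A=M\cap U$, where $M=K(\lambda)$. If $A$ is empty, take $g=f_0$.

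Otherwise, for each $x\in A$, Lemma 3.2 gives a $C$-convex, $C$-continuous map $h_x$ with
$$\sup_M\|h_x-f_0(x,\cdot)\|\le5\eta,\qquad h_x(p(x))<h_x(x).$$
By continuity, $x$ has an open neighborhood $O_x$ in $M$ such that
$$\sup_M\|h_x-f_0(u,\cdot)\|<6\eta\quad(u\in O_x),\qquad h_x(p(u))<h_x(u)\quad(u\in O_x\cap A).$$
Cover $A$ by finitely many sets $O_{x_j}$. Take continuous functions $\beta_j\ge0$ supported in $O_{x_j}$, with $\sum_j\beta_j\le1$ on $M$ and $\sum_j\beta_j=1$ on $A$. Define $g$ by (1) with $h_j=h_{x_j}$.

As before, $(\lambda,g)$ is convex and $\|g-f_0\|_\lambda\le12\eta$. For $u\in A$,
$$g(u,p(u))=\sum_j\beta_j(u)\big(h_j(p(u))-h_j(u)\big)<0.$$
Thus $\Psi(\lambda,g)\cap U=\varnothing$, and (c) fails. ∎

**Remark 3.5.** Call $x\in K(\lambda_0)$ a *strict solution* of (PSEP) if $f_0(x,y)\notin-C$ for all $y\in K(\lambda_0)$. The lower stability argument of [10] approximates a given solution by strict ones.

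That argument reaches exactly the points that are stable under arbitrary $C$-continuous perturbations. Indeed, by compactness, all feasible points near a strict solution solve every sufficiently small perturbation. Conversely, if a closed set $U$ contains no strict solution, then $\Psi(\lambda_0,f_0-\eta e)\cap U=\varnothing$ for every $\eta>0$. The Minty case is symmetric.

When $f_0$ vanishes on the diagonal, there are no strict solutions at all. Theorems 3.3 and 3.4 treat this case.

## 4. LOWER STABILITY OF INTERIOR SOLUTIONS

In this section (H) holds, $\mathscr X=\mathbb R^n$ has Euclidean norm $|\cdot|$ and unit sphere $S^{n-1}$, and $x_0\in\operatorname{int}K(\lambda_0)$. Let $B_r$ be the closed ball with center $x_0$ and radius $r$.

Fix $\rho>0$ such that $B_{3\rho}\subset K(\lambda)$ for all $\lambda$ near $\lambda_0$. Such a $\rho$ exists: apply the lower continuity of $K$ to the vertices of a simplex around $x_0$, and use convexity. Only these $\lambda$ are considered below.

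For $x\in\operatorname{int}K(\lambda_0)$, put
$$\Sigma(x)=\{w\in S^{n-1}\mid f_0(x,x+tw)\ge0\text{ for all small }t>0\}.$$
Whenever $x,x+tv\in K(\lambda_0)$, assumption (H) gives
$$f_0(x,x+tv)\ge\frac ts f_0(x,x+sv)\qquad(0<s\le t).\tag{2}$$
So for $w\in\Sigma(x)$ the defining inequality holds along the whole feasible ray.

**Theorem 4.1.** Under the assumptions of this section, $x_0$ is stable for (PMEP) if and only if it lies in the closure of
$$R=\{x\in\operatorname{int}K(\lambda_0)\mid\Sigma(x)=\varnothing,\ \ f_0(y,x)\notin C\ \ \forall y\in K(\lambda_0)\setminus\{x\}\}.$$

*Proof.* By Theorem 3.3, it suffices to show, for $U=B_r$ with $0<r\le\rho$, that (M$_U$) holds if and only if $U\cap R\ne\varnothing$.

Suppose that (M$_U$) fails, and let $x\in U$. There are nets $\lambda_i\to\lambda_0$, $\varepsilon_i\to0$ and $y_i\in K(\lambda_i)$ such that $(y_i,x)$ is an $\varepsilon_i$-ascent pair of $f_0(y_i,\cdot)$. Along a subnet, $y_i\to y\in K(\lambda_0)$ and $(x-y_i)/|x-y_i|\to w$. Then $f_0(y,x+tw)\ge0$ for $0\le t\le\rho$. If $y\ne x$, the value $t=0$ shows that $x\notin R$. If $y=x$, then $w\in\Sigma(x)$, and again $x\notin R$.

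Conversely, suppose that $U\cap R=\varnothing$, and let $x\in U$ and $\varepsilon>0$. If $f_0(y,x)\ge0$ for some $y\in K(\lambda_0)\setminus\{x\}$, then (2) shows that $(y,x)$ is an $\varepsilon$-ascent pair of $f_0(y,\cdot)$ in $K(\lambda_0)$. Otherwise there is $w\in\Sigma(x)$. The same conclusion then holds for $y=x-sw$, with $s>0$ so small that $\|f_0(y,\cdot)-f_0(x,\cdot)\|\le\varepsilon$ on $K(\lambda_0)$. Thus (M$_U$) fails. ∎

**Corollary 4.2.** Let, in addition, $Y=\mathbb R^m$ and $C=\mathbb R^m_+$. If $m\le n$, no interior point is stable for (PMEP). If $m=n+1$, there are objectives for which every interior point is stable.

*Proof.* Let $x$ be an interior point and $c_i$ a subgradient at $x$ of the $i$th component of $f_0(x,\cdot)$. Suppose that $m\le n$. Then the $c_i$ either form a basis or lie in a hyperplane through $0$. In both cases some unit vector $w$ satisfies $\langle c_i,w\rangle\ge0$ for all $i$. Hence $w\in\Sigma(x)$, and $R=\varnothing$.

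For $m=n+1$, let the $c_i$ be the vertices of a simplex with $0$ in its interior, and put $f_0(x,y)=(\langle c_i,y-x\rangle)_i$. Then $R=\operatorname{int}K(\lambda_0)$. ∎

We turn to (PSEP). Let $x_0$ be an isolated point of $\Psi(\lambda_0,f_0)$, and decrease $\rho$ so that $B_\rho$ contains no other solution. The proof of Lemma 2.5, with a locally finite partition of unity, gives a continuous map
$$q:B_\rho\setminus\{x_0\}\to K(\lambda_0),\qquad f_0(x,q(x))<0.$$
By (2), we may multiply $q(x)-x$ by a small positive constant and assume that $|q(x)-x|\le\rho$. Put
$$w(x)=\frac{x-q(x)}{|x-q(x)|}.$$
By Lemma 2.4(a), $w(x)\in\Sigma(x)$.

Let $N$ be an open subset of $S^{n-1}$ containing the compact set $\Sigma(x_0)$. By compactness and continuity, there are $r_N\in(0,\rho)$ and $\varepsilon_N>0$ such that
$$x\in B_{r_N},\quad v\in S^{n-1},\quad f_0(x,x+tv)\ge-\varepsilon_Ne\ \ \forall t\in[0,\rho]\quad\Longrightarrow\quad v\in N.\tag{3}$$
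In particular $\Sigma(x_0)\ne\varnothing$, since otherwise we could take $N=\varnothing$. The maps
$$w_r:S^{n-1}\to N,\qquad w_r(v)=w(x_0+rv)\qquad(0<r\le r_N)$$
are mutually homotopic. Denote their homotopy class by $\operatorname{ind}_N(x_0)$. It does not depend on $q$, since convex combinations of two choices of $q$ are again valid choices. The class is *trivial* if it contains a constant map.

**Theorem 4.3.** Under the assumptions of this section, let $x_0$ be an isolated point of $\Psi(\lambda_0,f_0)$. Then $x_0$ is stable for (PSEP) if and only if $\operatorname{ind}_N(x_0)$ is nontrivial for some open $N\supset\Sigma(x_0)$.

Suppose moreover that $Y=\mathbb R^m$ and that $f_0(x_0,\cdot)$ has derivative $L$ at $x_0$.

(a) If $L(\mathbb R^n)\cap C\ne\{0\}$, then $x_0$ is not stable.

(b) If $L(\mathbb R^n)\cap C=\{0\}$, let $P$ be the orthogonal projection onto $\ker L$, and let $k=\dim\ker L$. Then $k\ge1$, and $x_0$ is stable if and only if, for small $r$, the map
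$$Pw_r/|Pw_r|:S^{n-1}\to S^{k-1}$$
is not null-homotopic.

*Proof.* Suppose that $\operatorname{ind}_N(x_0)$ is nontrivial, and fix $0<r\le r_N$. For all small quasiconvex perturbations we have $\|g-f_0\|_\lambda\le\varepsilon_N$ and, by compactness, $g(x,q(x))<0$ on $\partial B_r$. By Lemma 2.4(a) and (3),
$$x\in B_r,\quad y\in K(\lambda),\quad g(x,y)<0\quad\Longrightarrow\quad\frac{x-y}{|x-y|}\in N.\tag{4}$$
If $\Psi(\lambda,g)\cap B_r=\varnothing$, Lemma 2.5 gives a continuous map $p$ on $B_r$ with $g(x,p(x))<0$. For $x\in\partial B_r$, implication (4) applies to every $y\in[q(x),p(x)]$. Hence $w|_{\partial B_r}$ is homotopic in $N$ to $x\mapsto(x-p(x))/|x-p(x)|$. The latter map extends to $B_r$ with values in $N$, so the class is trivial. This contradiction shows that $x_0$ is stable.

Conversely, suppose that all the classes are trivial. Let $\varepsilon>0$ and $d=\operatorname{diam}K(\lambda_0)$. By uniform continuity, there are an open set $N\supset\Sigma(x_0)$ and $r\in(0,r_N]$ such that
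$$f_0(x,x+tv)\ge-(\varepsilon\rho/d)e\qquad(x\in B_r,\ v\in N,\ 0\le t\le\rho).$$
By (2), these $x$ and $v$ satisfy $f_0(x,x+tv)\ge-\varepsilon e$ for every $t\ge0$ with $x+tv\in K(\lambda_0)$.

Since the class is trivial, $w|_{\partial B_r}$ extends to a continuous map $\tilde w:B_r\to N$. Set $\tilde w=w$ on $B_\rho\setminus B_r$, and put $p(x)=x-s\tilde w(x)$. For small $s>0$ we have $f_0(x,p(x))\le\varepsilon e$ on $B_\rho$. Thus $p$ is an $\varepsilon$-field on $K(\lambda_0)\cap B_\rho$. As $\varepsilon$ was arbitrary, (S$_{B_\rho}$) fails, and $x_0$ is not stable by Theorem 3.4.

In the differentiable case, (2) gives $f_0(x_0,x_0+tv)\ge tLv$. Consequently
$$\Sigma(x_0)=S^{n-1}\cap L^{-1}(C).$$

In case (a), choose a unit vector $v_0$ with $Lv_0\in C\setminus\{0\}$. Since $C$ is pointed, $-v_0\notin\Sigma(x_0)$. The homotopy
$$(v,t)\mapsto\frac{(1-t)v+tv_0}{|(1-t)v+tv_0|}\qquad(v\ne-v_0)$$
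maps $\Sigma(x_0)\times[0,1]$ into $\Sigma(x_0)$. For any $N$, it therefore contracts a smaller neighborhood of $\Sigma(x_0)$ inside $N$. That neighborhood contains the range of $w_r$ for small $r$, so all the classes are trivial.

In case (b), $\Sigma(x_0)$ is the unit sphere of $\ker L$, and it is nonempty. Its small tubular neighborhoods form a neighborhood base and deformation retract onto it through $v\mapsto Pv/|Pv|$. Nontriviality of $\operatorname{ind}_N(x_0)$ persists when $N$ is decreased, so the assertion follows. ∎

For $m=1$, a differentiable interior solution has $L=0$, and (b) is the classical index criterion. With several criteria the two spheres can have different dimensions.

**Example 4.4.** Let $K(\lambda)$ be the closed unit ball of $\mathbb R^4=\mathbb C^2$, and let $C=\mathbb R^2_+$. Define
$$H(z_1,z_2)=(2z_1\bar z_2,\ |z_1|^2-|z_2|^2)\in\mathbb R^3,$$
$$f_0(x,y)=\big(\langle(H(x),1),y-x\rangle,\ \langle(H(x),-1),y-x\rangle\big).$$
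The origin solves (PSEP). Since $|H(x)|=|x|^2$, at any other interior point both components are negative in the direction $-(H(x),0)$. So the origin is the only interior solution, and we may take $w(x)=(H(x),0)/|x|^2$.

Here $Lv=(v_4,-v_4)$, and the map in Theorem 4.3(b) is the Hopf map $S^3\to S^2$. It is not null-homotopic [20, Example 4.45]. Hence the origin is stable.

Now average the two criteria with any continuous weights, which may depend on $x$. The result is a scalar variational inequality whose operator has the form $(H(x),c(x))$. For arbitrarily small $\eta$ with $c(0)+\eta\ne0$, the operator $(H(x),c(x)+\eta)$ has no zero, so the tilted problem has no interior solution. The origin is therefore stable for none of these scalarizations, and each has local degree zero there.

## 5. CONTINUITY OF MINTY AND STAMPACCHIA SOLUTION MAPS

We return to a general Hausdorff topological vector space $\mathscr X$ and no longer assume (H). The next lemma verifies (S$_U$) by the standard argument for the Leray–Schauder alternative [21].

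**Lemma 5.1.** Let $x_0\in K(\lambda_0)$, let $V$ be an open neighborhood of $x_0$, and put $U=\operatorname{cl}V$. Suppose that for each $x\in K(\lambda_0)\cap\partial V$ there is $a\in[x_0,x]$ with $f_0(x,a)\notin C$. Then (S$_U$) holds.

*Proof.* Suppose not. Using the lower continuity of $K$, we obtain nets $\lambda_i\to\lambda_0$ and $\varepsilon_i\to0$, points $a_i\in K(\lambda_i)\cap V$ with $a_i\to x_0$, and $\varepsilon_i$-fields $p_i$ on $K(\lambda_i)\cap U$.

Fix $i$. Let $M$ be the intersection of $K(\lambda_i)$ with a finite-dimensional subspace containing $a_i$ and the range of $p_i$. We claim that the compact set
$$Z=\{x\in M\cap U\mid x\in[a_i,p_i(x)]\}$$
meets $\partial V$. If it does not, choose a continuous $\beta:M\to[0,1]$ equal to $1$ on $Z$ and to $0$ outside $V$. The map equal to $a_i+\beta(x)(p_i(x)-a_i)$ on $M\cap U$ and to $a_i$ elsewhere is a continuous self-map of $M$. By Brouwer's theorem it has a fixed point $x$. Necessarily $x\in V$, hence $x\in Z$, and hence $x=p_i(x)$. This is impossible for an $\varepsilon_i$-field, which proves the claim.

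Choose $x_i\in Z\cap\partial V$. The segment $[a_i,x_i]$ lies on the ray from $p_i(x_i)$ through $x_i$, at or beyond $x_i$. So $f_0(x_i,\cdot)\ge-\varepsilon_ie$ on this segment. A subnet of $(x_i)$ converges to some $x\in K(\lambda_0)\cap\partial V$. Then $f_0(x,\cdot)\ge0$ on $[x_0,x]$, contrary to the hypothesis. ∎

For $f:X\times X\times\Lambda\to Y$, write $\Omega(\lambda)$ and $\Psi(\lambda)$ for the solution sets with objective $f(\cdot,\cdot,\lambda)$. The standing assumptions on $K$ remain in force.

**Theorem 5.2.** Consider (PSEP), and suppose that

(i) $f$ is $C$-continuous;

(ii) for all $\lambda$ and $x\in K(\lambda)$, we have $f(x,x,\lambda)=0$ and $f(x,\cdot,\lambda)$ is $C$-quasiconvex on $K(\lambda)$;

(iii) for all $y\in K(\lambda_0)$, the map $f(\cdot,y,\lambda_0)$ is strictly $C$-quasiconcave on $K(\lambda_0)$.

Then $\Psi$ has nonempty values and is continuous at $\lambda_0$.

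*Proof.* If $\Psi(\lambda)$ were empty, Lemma 2.5 would give a continuous finite-dimensional self-map of $K(\lambda)$ without fixed points. This contradicts Brouwer's theorem.

Put $f_0=f(\cdot,\cdot,\lambda_0)$. Let $x_0\in\Psi(\lambda_0)$, $x\in K(\lambda_0)\setminus\{x_0\}$ and $a=(x_0+x)/2$. We have $f_0(x_0,a)\notin-\operatorname{int}C$. If $f_0(x,a)\ge0$, then Lemma 2.4(b), applied to $f_0(\cdot,a)$, gives $f_0(a,a)\notin-C$. This is false, so $f_0(x,a)\notin C$.

Thus Lemma 5.1 applies to every open neighborhood of $x_0$. By Theorem 3.4, $x_0$ is stable. By Lemma 2.3(b), $\Psi$ is lower continuous at $\lambda_0$.

Upper continuity follows as in [10, Theorem 3.3]. If it fails, there are an open set $O\supset\Psi(\lambda_0)$ and nets $\lambda_i\to\lambda_0$ and $x_i\in\Psi(\lambda_i)$ with $x_i\to x\in K(\lambda_0)\setminus O$. Choose $y\in K(\lambda_0)$ with $f_0(x,y)<0$. By (i) and the lower continuity of $K$, eventually $f(x_i,y_i,\lambda_i)<0$ for some $y_i\in K(\lambda_i)$. This is a contradiction. ∎

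**Theorem 5.3.** Consider (PMEP), and suppose that

(i) $f$ is $C$-continuous;

(ii) for all $\lambda$ and $x\in K(\lambda)$, we have $f(x,x,\lambda)=0$ and $f(\cdot,x,\lambda)$ is $C$-quasiconcave on $K(\lambda)$;

(iii) for all $y\in K(\lambda_0)$, the map $f(y,\cdot,\lambda_0)$ is strictly $C$-quasiconvex on $K(\lambda_0)$.

Then $\Omega$ has nonempty values and is continuous at $\lambda_0$.

*Proof.* Apply Theorem 5.2 to $(x,y,\lambda)\mapsto-f(y,x,\lambda)$. ∎

This does not conflict with Corollary 4.2, whose perturbations need not be quasiconcave in the first variable.

**Remark 5.4.** Put $D=Y\setminus(-\operatorname{int}C)$, so that $0\notin\operatorname{int}D$. For (PSEP), the argument of [10] requires each $h=f(\cdot,y,\lambda)$ to be strictly $D$-quasiconcave. This means that $u\ne v$ and $h(u),h(v)\in z+D$ imply $h(a)\in z+\operatorname{int}D$ for $a\in(u,v)$.

Strictness is omitted from the statements of [10, Theorems 4.7 and 4.8], but it is needed. For $K(\lambda)=\Lambda=[0,1]$, $C=\mathbb R_+$ and $f=\lambda(y-x)$, both solution sets equal $[0,1]$ at $\lambda=0$ and $\{0\}$ for $\lambda>0$.

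Taking $z=h(a)$ in the strict condition shows that $h(a)>h(u)$ or $h(a)>h(v)$. So that condition implies Theorem 5.2(iii). If $f$ vanishes on the diagonal, it also excludes two distinct solutions, since their midpoint $a$ would satisfy $f(a,a,\lambda)\in\operatorname{int}D$.

Theorem 5.2 thus weakens the concavity assumption, imposes it at one parameter only, and allows multiple solutions. It uses (ii) in place of the solvability assumed in [10], so it does not formally contain that result. The next example shows that solvability alone is not enough once the concavity assumption is weakened.

**Example 5.5.** Let $K(\lambda)$ be the closed unit disc, $C=\mathbb R^2_+$, $b=(1,0)$, and
$$f_0(x,y)=\big(\langle x-b,y-x\rangle,\ \langle x+b,y-x\rangle\big).$$
The Stampacchia solution set is the segment $[-b,b]$. On this segment the two components cannot both be negative. Off it, they are both negative when $y$ is the projection of $x$ onto the segment.

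Theorem 5.2 gives continuity at $\lambda_0$ for every family through $f_0$ that satisfies (i) and (ii), whereas the strict assumption of [10] fails. The same is true after both components are composed with any continuous strictly increasing function $\varphi$ with $\varphi(0)=0$. For $\varphi(t)=\max\{t,3t\}$, the resulting objective is neither $C$-monotone nor $C$-concave in $x$.

On the other hand, consider
$$f(x,y,\lambda)=f_0(x,y)-(0,\lambda|y-x|),\qquad\lambda\in[0,1].$$
This map is continuous, vanishes on the diagonal and has strictly concave components in $x$. Also $b\in\Psi(\lambda)$ for all $\lambda$.

Let $\lambda>0$ and let $x$ be an interior point. Choose a unit vector $v\perp x-b$ with $\langle x+b,v\rangle\le0$. For small $s,t>0$, both components of $f$ are negative at $y=x+t(v-s(x-b))$. Hence $\Psi(\lambda)$ contains no interior point of the disc, and $\Psi$ is not lower continuous at $0$. So the quasiconvexity in (ii) cannot be replaced by solvability.

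## CONCLUSION

For compact convex constraints and reference objectives satisfying (H), we have characterized the Minty and Stampacchia solutions that are stable under all small quasiconvex perturbations. Convex perturbations already detect every instability. At interior points in finite dimensions, the Minty condition reduces to an explicit closure formula. The Stampacchia condition reduces there, for isolated solutions, to a homotopy class. The necessity statements concern the whole class of perturbations, and one particular family may preserve a solution that is not stable. We have not settled necessity for reference objectives that are only cone-quasiconvex.
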